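\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lv}{\mathrm{L}}
\newcommand{\err}{\mathcal{E}_\kappa}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assump}{Assumption}

\title{A Direct Proof of Implicit Compressibility\\ for Neural Networks Trained with Heavy-Tailed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning makes neural networks cheaper to use, but few training algorithms are guaranteed to produce weights that can be pruned. Wan, Barsbey, Zaidi and \c{S}im\c{s}ekli gave such a guarantee for wide one-hidden-layer networks trained with additive $\alpha$-stable noise. Their proof passes through a particle system and its McKean--Vlasov limit, and it requires a discretization estimate and a propagation of chaos theorem. In this paper, we give a short elementary proof that needs no limiting dynamics. The gradient steps move each of the $n$ units by a bounded total amount. It follows that, with high probability, (i) every pruned column has bounded norm, and (ii) the noise makes one column much larger than $\sqrt n$. These two facts imply the theorem. The argument uses weaker assumptions, removes the dependence of the step size on the width, and bounds the relative compression error at the rate $n^{1/2-1/\alpha}$, which cannot be improved in general.
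\end{abstract}

\section{Introduction}

The compressibility of a trained neural network matters both in practice and in theory. A network from which most weights can be deleted takes less memory and less computation \citep{blalock}, and a network with a short description admits better generalization bounds \citep{arora}. It is therefore natural to ask which training algorithms produce compressible weights, and why.

One answer involves heavy tails. \citet{amini} and \citet{gribonval} showed that a small fraction of a long i.i.d.\ heavy-tailed sequence carries almost all of its norm. \citet{barsbey} applied this to stochastic gradient descent (SGD), under the hypothesis that the weights become independent and heavy-tailed as the network grows. \citet{lee} obtained compressibility for a class of random networks with dependent weights. In these works, the distributional structure of the weights is assumed.

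\citet{wan} removed the need for such a hypothesis by adding $\alpha$-stable noise to every update. Their main theorem states that a one-hidden-layer network trained in this way is compressible at any ratio, provided that its width $n$ is large and the step size satisfies $\eta\le n^{-\alpha/2-1}$. To our knowledge, theirs is the only proof in the literature. It compares the iterates with a system of stochastic differential equations (SDEs) through an Euler error estimate. It then compares that system with independent solutions of a McKean--Vlasov equation, whose well-posedness comes from \citet{cavallazzi}. Finally, it shows that these solutions have infinite variance and applies the theorem of \citet{gribonval}.

In this paper, we prove the theorem directly from the recursion. The proof rests on a comparison of scales. Among $n$ units, the largest accumulated noise has order $n^{1/\alpha}$, which is much greater than $\sqrt n$. The accumulated gradient steps, which contain all the interaction between the units, have order one per unit. We can therefore treat the interaction as an arbitrary bounded error. No SDE, Lipschitz estimate or Gronwall argument appears, and no compressibility theorem is quoted.

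Two ingredients come from earlier work. The bound on the drift is part of Lemma~C.1 of \citet{wan},\footnote{Numbered results of \citet{wan} refer to the arXiv version.} who use it in their Theorem~4.3 to show that the drift cannot cancel the heavy tails of the McKean--Vlasov solution. Our observation is that the same idea, applied at finite width and finite step size, makes both approximation theorems unnecessary. Comparing a bounded quantile with a diverging norm is the mechanism behind the i.i.d.\ results above, and the dominant role of the largest terms in a heavy-tailed sample is classical (see e.g., \citealp{lepage}). We prove the forms of both ingredients that we need.

\section{Preliminaries and Technical Background}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a function $f$, we set $\|f\|_\infty=\sup_z\|f(z)\|$. Throughout, $\alpha\in(1,2)$.

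\textbf{Alpha-stable processes.} A random vector $X$ is (strictly) \emph{$\alpha$-stable} if, for every $m\ge1$, the sum of $m$ independent copies of $X$ has the law of $m^{1/\alpha}X$. We exclude the case where $X=0$ almost surely. The Type-I, II and III noises of \citet{wan} are the examples with characteristic functions $\exp(-|\sum_j u_j|^\alpha)$, $\exp(-\sum_j|u_j|^\alpha)$ and $\exp(-\|u\|^\alpha)$. We use two textbook facts.
\begin{itemize}
\item Every real $\alpha$-stable variable $S$ satisfies
\begin{equation}\label{eq:cf}
\big|\E\, e^{\mathrm{i}uS}\big|^2=e^{-\gamma|u|^\alpha},\qquad u\in\R,
\end{equation}
for some $\gamma>0$ \citep[Section~1.1]{st}. For the coordinates of the three examples, this holds by definition.
\item Every $\alpha$-stable vector $X$ has an associated \emph{L\'evy process} $(\Lv_s)_{s\ge0}$ \citep[Sections~11 and~13]{sato}. This process starts at $0$, its increments are independent, and $\Lv_{s+u}-\Lv_s$ has the law of $u^{1/\alpha}X$. Its paths are right-continuous with left limits, so they are bounded on bounded intervals.
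\end{itemize}

\textbf{Hoeffding's inequality.} Consider $n$ independent events, each of probability at most $q$. The probability that more than $2qn$ of them occur is at most $e^{-2q^2n}$ \citep{hoeffding}.

\textbf{Compressibility.} Let $\Theta\in\R^{p\times n}$ and $\kappa\in(0,1)$. The pruned matrix $\Theta^{(\kappa n)}$ agrees with $\Theta$ on the $\lfloor\kappa n\rfloor$ columns of largest norm, with ties broken arbitrarily, and is zero elsewhere. The \emph{relative compression error} is
\[
\err(\Theta)=\frac{\|\Theta^{(\kappa n)}-\Theta\|_F}{\|\Theta\|_F},
\]
with the convention $\err(0)=1$.

\section{Problem Setting and the Main Result}

We work in the setting of \citet{wan}. Data $(x,y)$ are drawn from a distribution $\pi$. A unit with parameter $\theta\in\R^p$ outputs $h_x(\theta)\in\R^l$. For a matrix $\Theta$ with columns $\theta^1,\dots,\theta^n$ and a nonnegative loss $\ell$, the network and its (finite) risk are
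\[
f_\Theta(x)=\frac1n\sum_{i=1}^n h_x(\theta^i),\qquad R(\Theta)=\E_{(x,y)\sim\pi}\big[\ell(f_\Theta(x),y)\big].
\]
The initial parameters $\hat\theta^{1,n}_0,\dots,\hat\theta^{n,n}_0$ are i.i.d.\ with an arbitrary law $\mu_0$. Given $\sigma>0$ and a step size $\eta>0$, the columns of $\hat\Theta^n_k$ evolve by
\begin{equation}\label{eq:sgd}
\hat\theta^{i,n}_{k+1}=\hat\theta^{i,n}_k-\eta n\,\partial_{\theta^i}R(\hat\Theta^n_k)+\sigma\eta^{1/\alpha}X^{i,n}_k .
\end{equation}
For each $n$, the $X^{i,n}_k$ are i.i.d.\ copies of an $\alpha$-stable vector $X\in\R^p$, independent of the initialization.

To treat all step sizes on one probability space, we realize the noise as in Theorem~4.1 of \citet{wan}:
\begin{equation}\label{eq:coupling}
\eta^{1/\alpha}X^{i,n}_k=\Lv^{i,n}_{(k+1)\eta}-\Lv^{i,n}_{k\eta}.
\end{equation}
Here $\Lv^{1,n},\dots,\Lv^{n,n}$ are independent copies of the L\'evy process of $X$, independent of the initialization. For each given $\eta$, this leaves the law of the iterates unchanged. We assume nothing about the joint law of networks of different widths.

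\begin{assump}\label{as:main}
The functions $h_x$ and $\ell(\cdot,y)$ are differentiable, and there are functions $\Psi,\Phi$ and a constant $B$ such that
\[
\|\nabla h_x\|_\infty\le\Psi(x),\qquad \|\partial_1\ell(\cdot,y)\|_\infty\le\Phi(y),\qquad \E_{(x,y)\sim\pi}[\Psi(x)\Phi(y)]\le B .
\]
\end{assump}

This is weaker than Assumption~1 of \citet{wan}, which also bounds $h_x$ and the second derivatives of $h_x$ and $\ell$. Their moment condition $\E[\Psi^2(1+\Phi^2)]\le B^2$ implies ours by the Cauchy--Schwarz inequality.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, fix $t>0$ and $\kappa\in(0,1)$. There is a constant $c>0$, depending only on $t,\kappa,\sigma,B,\mu_0$ and the law of $X$, with the following property. For every $\epsilon\in(0,1)$ and $n\ge1$, the bound
\begin{equation}\label{eq:main}
\err\big(\hat\Theta^n_{\lfloor t/\eta\rfloor}\big)\le\epsilon\qquad\text{for all }\eta\in(0,t]
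\end{equation}
holds outside an event of probability at most
\[
\delta_n=\exp(-\kappa^2n/2)+\exp\big(-c\,\epsilon^\alpha n^{1-\alpha/2}\big).
\]
In particular, there is a deterministic $N$ such that, with probability at least $1-\epsilon$, \eqref{eq:main} holds for all $n\ge N$ simultaneously. Almost surely, \eqref{eq:main} holds for all sufficiently large $n$.
\end{theorem}

Since $n^{-\alpha/2-1}\le t$ for $n\ge1/t$, this contains Theorem~3.1 of \citet{wan}, whether the threshold $N$ there is read as deterministic or as random. It also gives a rate. Taking $\epsilon=An^{1/2-1/\alpha}$ with $A$ fixed and $n$ large, the error is at most $An^{1/2-1/\alpha}$ with probability at least $1-e^{-\kappa^2n/2}-e^{-cA^\alpha}$.

\section{Proof Strategy and Intermediate Results}

The proof uses two lemmas, both proved in Appendix~\ref{sec:proofs}. The first locates each trained column in a random ball that does not depend on the step size or on the other units. For fixed $n$ and $t$, define its center and radius by
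\begin{equation}\label{eq:ZV}
Z_i=\sigma\Lv^{i,n}_{t/2},\qquad
V_i=\|\hat\theta^{i,n}_0\|+Bt+\sigma\sup_{t/2\le s\le t}\big\|\Lv^{i,n}_s-\Lv^{i,n}_{t/2}\big\| .
\end{equation}
The pairs $(Z_i,V_i)$ are i.i.d., and their law does not depend on $n$. The vector $Z_i$ is $\alpha$-stable. The radius $V_i$ is finite, and it is independent of $Z_i$ because it involves only the initialization and the increments after time $t/2$.

\begin{lemma}\label{lem:ball}
Under Assumption~\ref{as:main}, for all $i\le n$ and $\eta\in(0,t]$,
\[
\big\|\hat\theta^{i,n}_{\lfloor t/\eta\rfloor}-Z_i\big\|\le V_i .
\]
\end{lemma}

The second lemma is a weak form of the classical tail asymptotics for stable laws \citep[Property~1.2.15]{st}. We include a proof for completeness.

\begin{lemma}\label{lem:tail}
For every $\alpha$-stable vector $Z$, there is $c_0>0$ such that $\Prob[\|Z\|>r]\ge c_0r^{-\alpha}$ for all $r\ge1$.
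\end{lemma}

Theorem~\ref{thm:main} now follows by counting. Choose $M$ so that $\|Z_i\|+V_i>M$ has probability at most $\kappa/2$. With high probability, at most $\kappa n$ columns have norm greater than $M$, so the deleted part of the matrix has norm at most $M\sqrt n$. Meanwhile, each unit independently has probability at least of order $n^{-\alpha/2}$ that its entire ball lies farther than $M\sqrt n/\epsilon$ from the origin. Since $\alpha<2$, some unit is very likely to do so, and its column alone makes the relative error at most $\epsilon$.

The gradient enters only through the fact that each gradient step has length at most $\eta B$. The same proof therefore covers any update rule with this property, however it depends on the other units or on additional randomness. Examples are gradients clipped unit by unit, and minibatch gradients on a finite dataset, where one takes $B$ to be the maximum of $\Psi(x)\Phi(y)$ over the data.

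\paragraph{Additional theoretical results.}
Appendix~\ref{sec:sharp}, which the proof does not use, shows that the rate $n^{1/2-1/\alpha}$ cannot be improved in general. It also shows why a statement about all step sizes at once needs a convention such as \eqref{eq:coupling}: if one array $(X^{i,n}_k)$ is reused for every $\eta$, that statement is false. For any prescribed sequence of step sizes $\eta_n\le t$, no convention is needed, since the bound $\delta_n$ then concerns only the law of a single run.

\section{Conclusion}

We derived the compressibility theorem of \citet{wan} from a bound on the gradient steps, a tail bound for stable laws and a counting argument. The proof gives an explicit failure probability and applies to every step size for which at least one iteration is performed.

The approach has three limitations. (i) It does not recover the discretization and propagation of chaos theorems of \citet{wan}, which describe the training dynamics and are of independent interest. (ii) It relies on a bounded drift and a fixed time horizon. (iii) Like the original theorem, it controls the weight matrix and makes no claim about the accuracy of the pruned network.

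\newpage
\appendix

\begin{center}
{\Large\bf Appendix}
\end{center}

The appendix has two independent parts.
\begin{itemize}
\item Section~\ref{sec:sharp} examines the limits of Theorem~\ref{thm:main} in an example without drift.
\item Section~\ref{sec:proofs} contains the complete proof of Theorem~\ref{thm:main}.
\end{itemize}

\section{Sharpness in the Driftless Case}\label{sec:sharp}

Take $p=1$, $h_x\equiv0$, $\ell\equiv0$, zero initial parameters, and $\E e^{\mathrm{i}uX}=e^{-|u|^\alpha}$. This example satisfies our assumption and that of \citet{wan}.

\begin{proposition}
In this example, fix $t>0$ and $\kappa\in(0,1)$.
\begin{itemize}
\item[(i)] For every $\beta>0$, there is $a>0$ such that, for all large $n$ and each $\eta\in(0,t]$,
\[
\Prob\big[\err(\hat\Theta^n_{\lfloor t/\eta\rfloor})\ge a\,n^{1/2-1/\alpha}\big]\ge1-\beta .
\]
\item[(ii)] Suppose that, in place of \eqref{eq:coupling}, the same array $(X^{i,n}_k)$ is used for all $\eta$. Let $\epsilon<\sqrt{1-\kappa}$. Almost surely, for every $n$ there are arbitrarily small $\eta$ with $\err(\hat\Theta^n_{\lfloor t/\eta\rfloor})>\epsilon$.
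\end{itemize}
\end{proposition}

\begin{proof}
We have $\hat\Theta^n_K=\sigma\eta^{1/\alpha}W_K$, where $W_K=(\sum_{k<K}X^{i,n}_k)_{i\le n}$. Let $Y$ be a row of $n$ independent copies of $X$. By stability and the scale invariance of $\err$, the error $\err(\hat\Theta^n_K)=\err(W_K)$ has the law of $\err(Y)$ for every $K\ge1$.

(i) The characteristic function of $X$ is integrable, so $X$ has a density. Choose $m>0$ with $\Prob[|X|\le m]\le(1-\kappa)/4$. By Hoeffding's inequality, with probability tending to one, at most $(1-\kappa)n/2$ entries of $Y$ lie in $[-m,m]$. At least $(1-\kappa)n$ entries are deleted, so on this event
\[
\|Y^{(\kappa n)}-Y\|\ge m\sqrt{(1-\kappa)n/2}.
\]
For the denominator, let $G$ be a standard Gaussian variable independent of $X$. For $u>0$, Jensen's inequality and $\E|G|^\alpha\le1$ give
\[
\E e^{-u^2X^2/2}=\E e^{\mathrm{i}uGX}=\E e^{-|uG|^\alpha}\ge e^{-u^\alpha}.
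\]
Hence $\E[1-e^{-u^2\|Y\|^2/2}]\le nu^\alpha$. With $u=1/(An^{1/\alpha})$, Markov's inequality yields $\Prob[\|Y\|>An^{1/\alpha}]\le A^{-\alpha}/(1-e^{-1/2})$. Choosing $A$ so that this is at most $\beta/2$ proves (i).

(ii) Fix $n$ and a point $z\ne0$ in the support of $X$. At $(z,\dots,z)$, the function $\err$ is continuous and at least $\sqrt{1-\kappa}$. Thus $q=\Prob[\err(Y)>\epsilon]$ is positive. Each event $\{\err(W_K)>\epsilon\}$ has probability $q$, so the event that infinitely many of them occur has probability at least $q$. This event is invariant under finite permutations of the i.i.d.\ steps of $(W_K)$. Every such event has probability zero or one \citep{hs}, so it has probability one. Taking $\eta=t/K$ and intersecting over $n$ proves (ii).
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:ball}}

\begin{proof}
By Assumption~\ref{as:main} and dominated convergence, for every $\Theta$,
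\[
\|n\,\partial_{\theta^i}R(\Theta)\|=\big\|\E_{\pi}\big[\nabla h_x(\theta^i)^\top\partial_1\ell(f_\Theta(x),y)\big]\big\|\le\E_\pi[\Psi(x)\Phi(y)]\le B .
\]
Let $K=\lfloor t/\eta\rfloor$. Since $K\ge1$, we have $K\eta\le t<(K+1)\eta\le2K\eta$, so $K\eta\in[t/2,t]$. Summing \eqref{eq:sgd} over $k<K$ and using \eqref{eq:coupling} gives
\[
\hat\theta^{i,n}_K-Z_i=\hat\theta^{i,n}_0-\eta\sum_{k<K}n\,\partial_{\theta^i}R(\hat\Theta^n_k)+\sigma\big(\Lv^{i,n}_{K\eta}-\Lv^{i,n}_{t/2}\big).
\]
The three terms on the right are bounded in norm by the three terms of $V_i$ in \eqref{eq:ZV}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
We use a variant of the usual truncation argument for characteristic functions. Let $S$ be a coordinate of $Z$ that is not almost surely zero, and let $D$ be the difference of two independent copies of $S$. Then $\Prob[|D|>2r]\le2\Prob[\|Z\|>r]$, and $\E\cos(uD)=e^{-\gamma|u|^\alpha}$ by \eqref{eq:cf}.

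Since $2^\alpha<4$, we can choose $\rho\in(0,1)$ with $a:=2(1+\cos\rho)>2^\alpha$. For every real $z$,
\[
a(1-\cos z)-(1-\cos2z)=2(\cos\rho-\cos z)(1-\cos z)\le8\cdot\mathbf{1}\{|z|>\rho\}.
\]
Substitute $z=\rho D/(2r)$ and take expectations. With $v=\gamma(\rho/2)^\alpha$ and $g(w)=1-e^{-w}$, we obtain
\[
16\,\Prob[\|Z\|>r]\ge a\,g(vr^{-\alpha})-g(2^\alpha vr^{-\alpha})\ge(a-2^\alpha)\,g(vr^{-\alpha})\ge(a-2^\alpha)\,g(v)\,r^{-\alpha}.
\]
The last two steps use $g(mw)\le m\,g(w)$ for $m\ge1$ and $w\ge0$, which holds because $g$ is concave and $g(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Choose $M\ge1$ such that $\Prob[\|Z_1\|+V_1>M]\le\kappa/2$, and let $c_0$ be the constant of Lemma~\ref{lem:tail} for $Z_1$. Neither depends on $n$, $\eta$ or $\epsilon$. Set $r=2M\sqrt n/\epsilon$ and consider the events
\begin{align*}
E_1&=\{\text{at most $\kappa n$ indices $i$ satisfy } \|Z_i\|+V_i>M\},\\
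E_2&=\{\text{some index $i$ satisfies } V_i\le M \text{ and } \|Z_i\|>r\}.
\end{align*}
Hoeffding's inequality gives $\Prob[E_1^c]\le e^{-\kappa^2n/2}$. Since $V_i$ is independent of $Z_i$ and $\Prob[V_i\le M]\ge1/2$, Lemma~\ref{lem:tail} gives
\[
\Prob[E_2^c]\le\big(1-\tfrac12c_0r^{-\alpha}\big)^n\le\exp\big(-c\,\epsilon^\alpha n^{1-\alpha/2}\big),\qquad c=\tfrac12c_0(2M)^{-\alpha}.
\]

Suppose that both events occur. Take any $\eta\in(0,t]$ and write $\Theta=\hat\Theta^n_{\lfloor t/\eta\rfloor}$. By Lemma~\ref{lem:ball} and $E_1$, at most $\lfloor\kappa n\rfloor$ columns of $\Theta$ have norm greater than $M$, so pruning keeps all of them. By Lemma~\ref{lem:ball} and $E_2$, some column has norm at least $r-M\ge M\sqrt n/\epsilon$. Therefore
\[
\|\Theta^{(\kappa n)}-\Theta\|_F\le M\sqrt n\le\epsilon\,\|\Theta\|_F .
\]
This proves \eqref{eq:main} outside an event of probability at most $\delta_n$.

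Finally, $\sum_n\delta_n<\infty$ because $\alpha<2$. Choose $N$ with $\sum_{n\ge N}\delta_n\le\epsilon$. The two remaining assertions follow from the union bound and the Borel--Cantelli lemma, respectively.
\end{proof}

\end{document}
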